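# A SHORT PROOF OF TWO TYPES OF DUALITY IN INVEX MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* 90C29

We give a short, self-contained proof of the weak and strong duality theorems of Coladas, Li and Wang for two duals of a multiobjective fractional program. The data are differentiable and the denominators are positive. The numerators, the constraints, the denominators and the negatives of the denominators are invex with respect to one function, and strong duality requires the Slater condition. All four theorems follow from one lemma, proved by minimising a quadratic over a simplex. We also show that positivity of the denominators cannot be omitted, and we correct misprints in the second dual.

## 1. Introduction

Duality for programs with several ratios as objectives has been studied by many authors. Weir [13] and Egudo [5] gave early results, and Mukherjee [8] treated a parametric dual under generalised convexity. Coladas, Li and Wang [3] introduced a Lagrangian dual and a parametric dual, both with a matrix of multipliers, and proved weak and strong duality for each under pre-invexity. Osuna-Gómez, Rufián-Lizana and Ruíz-Canales [9] later obtained duality results by reduction to a nonfractional problem, using the transformation of Dinkelbach [4] and Jagannathan [7]. Santos, Osuna-Gómez and Rojas-Medar [12] extended that work to nonsmooth data.

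In [3], the two weak duality theorems are proved by separate computations. The first strong duality theorem passes through the alternative theorem of Weir and Jeyakumar [14], a characterisation of weak saddle points and Gordan's theorem. The second needs two further auxiliary programs. One can shorten this route by quoting a Kuhn–Tucker theorem, but that moves the main difficulty into the quotation. Even the elementary proofs of the multiplier rule by Birbil, Frenk and Still [1] and by Blot [2] use a form of Farkas' lemma.

Here we prove all four theorems, namely Theorems 3.2, 3.3, 4.1 and 4.2 of [3], from a single lemma. The lemma gives the weak duality inequality, produces the multipliers and shows that the multiplier of the objective is nonzero. The product rule then exhibits the first dual as a restriction of the second, so the second is treated first. We use no separation theorem, quoted theorem of the alternative, saddle point or set of active constraints. Beyond differential calculus, we need only the fact that a continuous function attains its minimum on a simplex.

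We assume differentiable data, positive denominators, invexity as in assumption (A) below and, for strong duality, the Slater condition. This covers the differentiable pre-invex programs of [3], and the derivatives need not be continuous. Positivity is used in the proofs of [3] but is not stated there. Remarks 3.1 and 3.2 show that this condition and our corrections to the second dual are needed.

The ingredients are classical, and our contribution is the way they are combined. Part (i) of Lemma 2.1 is Hanson's argument [6]. Part (ii) is a form of the Fritz John rule. The quadratic in its proof comes from the direction-finding problem of Pshenichnyj's linearisation method [11] and from Polak's optimality functions [10]. The rank-one multiplier matrix is taken from [3]. Our Proposition 4.1 is essentially [3, Proposition 5.1], which is proved there after the duality theorems and is not used for them.

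## 2. Preliminaries

For vectors $a,b$, we write $a\leqq b$ if $a_i\le b_i$ for every $i$, and $a<b$ if $a_i<b_i$ for every $i$. The symbol $\Lambda$ denotes the simplex $\{\theta\geqq0\mid\sum_k\theta_k=1\}$, in the dimension required by the context. For a vector function $h$, the columns of the matrix $\nabla h(y)$ are the gradients $\nabla h_k(y)$.

Let $X'\subset\mathbb R^n$ be nonempty and open, and let $f,l:X'\to\mathbb R^m$ and $g:X'\to\mathbb R^p$. The primal problem is

$$
\text{(VFP)}\qquad
\begin{cases}
\text{V-minimise} & F(x)=\left(\dfrac{f_1(x)}{l_1(x)},\dots,\dfrac{f_m(x)}{l_m(x)}\right)^T\\[2mm]
\text{subject to} & x\in X=\{x\in X'\mid g(x)\leqq0\}.
\end{cases}
$$

The *Slater condition* requires that $g(x')<0$ for some $x'\in X'$.

**Definition 2.1.** A point $\bar x\in X$ is *weakly efficient* for (VFP) if no $x\in X$ satisfies $F(x)<F(\bar x)$. For a maximisation problem the inequality is reversed.

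**Definition 2.2.** A differentiable function $h:X'\to\mathbb R^r$ is *invex* with respect to $\eta:X'\times X'\to\mathbb R^n$ if

$$
h(x)-h(y)\geqq\nabla h(y)^T\eta(x,y)\qquad\text{for all }x,y\in X'. \tag{2.1}
$$

**Remark 2.1.** The hypothesis in [3] is *pre-invexity*: for $x,y\in X'$ and $0<t<1$, the point $y+t\eta(x,y)$ lies in $X'$ and

$$
h\big(y+t\eta(x,y)\big)\leqq t\,h(x)+(1-t)h(y).
$$

For differentiable $h$ this implies (2.1): subtract $h(y)$, divide by $t$ and let $t\downarrow0$.

The following lemma contains all the work.

**Lemma 2.1.** *Let $h:X'\to\mathbb R^r$ be differentiable and let $y\in X'$. Consider the statements*

(a) *$h(x)<0$ for some $x\in X'$;*

(b) *$\nabla h(y)\theta=0$ and $\theta^Th(y)\ge0$ for some $\theta\in\Lambda$.*

*Then:*

(i) *if $h$ is invex, at most one of them holds;*

(ii) *if $h(y)\leqq0$, at least one of them holds.*

**Proof:** (i) If both held, (2.1) would give

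$$
0>\theta^Th(x)\ge\theta^Th(y)+\eta(x,y)^T\nabla h(y)\theta\ge0.
$$

(ii) Choose $\theta$ to minimise $q(\theta)=\frac12\|\nabla h(y)\theta\|^2-\theta^Th(y)$ over $\Lambda$, and put

$$
d=-\nabla h(y)\theta,\qquad c=\|d\|^2-\theta^Th(y).
$$

Both $\|d\|^2$ and $-\theta^Th(y)$ are nonnegative, so $c=0$ gives (b). Suppose that $c>0$. The derivative of $q$ at $\theta$ towards the $k$-th vertex $e_k$ of $\Lambda$ is nonnegative, that is,

$$
0\le(e_k-\theta)^T\nabla q(\theta)=-h_k(y)-d^T\nabla h_k(y)-c.
$$

Hence, for every $k$, as $t\downarrow0$,

$$
h_k(y+td)=(1-t)h_k(y)+t\big[h_k(y)+d^T\nabla h_k(y)\big]+o(t)\le-tc+o(t).
$$

Since $X'$ is open, (a) holds with $x=y+td$ for small $t>0$. ∎

From now on we make the following assumption.

**(A)** *The functions $f$, $g$, $l$ and $-l$ are differentiable and invex on $X'$ with respect to the same $\eta$, and $l(x)>0$ for all $x\in X$.*

For $\omega\in\mathbb R^m$ and a nonnegative matrix $U\in\mathbb R_+^{m\times p}$, define $H$ and $G$ by

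$$
H_i(x,\omega)=f_i(x)-\omega_il_i(x),\qquad G(x,\omega,U)=H(x,\omega)+Ug(x).
$$

Each component of $G(\cdot,\omega,U)$ is a nonnegative combination of components of $f$, $g$, $l$ and $-l$. Such combinations preserve (2.1), so $G(\cdot,\omega,U)$ is invex.

## 3. Duality II: the parametric dual

The second dual of [3], with the corrections explained in Remark 3.2, is

$$
\text{(VFD2)}\qquad
\begin{cases}
\text{V-maximise} & \omega\\
\text{subject to} & \nabla_xG(y,\omega,U)\lambda=0\ \text{ for some }\lambda\in\Lambda,\\
& G(y,\omega,U)\geqq0,\\
& (y,\omega,U)\in X'\times\mathbb R^m\times\mathbb R_+^{m\times p}.
\end{cases}
$$

We begin with weak duality.

**Theorem 3.1.** *Assume* (A). *If $x\in X$ and $(y,\omega,U)$ is feasible for* (VFD2), *then $F(x)\not<\omega$.*

**Proof:** By dual feasibility, the invex function $h=G(\cdot,\omega,U)$ satisfies (b). If $F(x)<\omega$, then $l(x)>0$ and $Ug(x)\leqq0$ give $h(x)<0$. This contradicts Lemma 2.1(i). ∎

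In particular, feasible points of (VFP) and (VFD2) with $F(x)=\omega$ are both weakly efficient. Next comes strong duality.

**Theorem 3.2.** *Assume* (A) *and the Slater condition. Let $\bar x$ be weakly efficient for* (VFP) *and put $\bar\omega=F(\bar x)$. Then there is $\bar U\in\mathbb R_+^{m\times p}$ such that $(\bar x,\bar\omega,\bar U)$ is weakly efficient for* (VFD2) *and $G(\bar x,\bar\omega,\bar U)=0$.*

**Proof:** Let $h=(H(\cdot,\bar\omega),g)$, so that $h(\bar x)=(0,g(\bar x))\leqq0$. Statement (a) fails, because $h(x)<0$ would imply $x\in X$ and $F(x)<F(\bar x)$. By Lemma 2.1(ii), there is $\theta=(\mu,\nu)\in\Lambda$ with

$$
\nabla_xH(\bar x,\bar\omega)\mu+\nabla g(\bar x)\nu=0,\qquad \nu^Tg(\bar x)\ge0. \tag{3.1}
$$

As $g(\bar x)\leqq0$, we have $\nu^Tg(\bar x)=0$. If $\mu=0$, then $g$ satisfies (b) by (3.1) and (a) by the Slater condition, contrary to Lemma 2.1(i). Thus $s=\sum_i\mu_i>0$.

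Put $\lambda=\mu/s\in\Lambda$, and let every row of $\bar U$ be $\nu^T/s$. Then $\bar Ug(\bar x)=0$ and $\bar U^T\lambda=\nu/s$. Together with (3.1), these give

$$
G(\bar x,\bar\omega,\bar U)=0,\qquad\nabla_xG(\bar x,\bar\omega,\bar U)\lambda=0.
$$

So $(\bar x,\bar\omega,\bar U)$ is feasible, and it is weakly efficient by Theorem 3.1. ∎

The next two remarks concern only the formulation. Their examples have $n=m=p=1$, $X'=\mathbb R$, $\eta(x,y)=x-y$ and $g(x)=x^2-1$.

**Remark 3.1.** The condition printed in [3] is $l_i\ne0$ on $X$, which is not enough. Take $f(x)=x^2$ and $l=-1$. Then $(y,\omega,U)=(0,0,0)$ is feasible for (VFD2), although $F(1)=-1<0$. At the minimiser $\bar x=1$ we have $\nabla_xG=2(1+U)\neq0$ for all $U\ge0$. So weak and strong duality both fail. The same data defeat the dual of Section 4, whose objective is then $-x^2-U(x^2-1)$.

**Remark 3.2.** The display of (VFD2) in [3] differs from ours in three places.

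1. It omits $\lambda$ from the stationarity equation, although $\lambda$ appears in the proofs there.
2. It has $G\leqq0$, whereas the proofs there use $G\geqq0$. With the printed sign, weak duality is false: for $f(x)=x^2$ and $l=1$, the point $(0,1,0)$ would be feasible although $F(0)<1$.
3. It requires $\omega\geqq0$, whereas the strong duality theorem there has $\bar\omega\in\mathbb R^m$. The restriction excludes the optimal value when $f(x)=x^2-1$ and $l=1$. Imposing it only shrinks the dual feasible set, so Theorem 3.1 remains true, and so does Theorem 3.2 whenever $F(\bar x)\geqq0$.

## 4. Duality I: the Lagrangian dual

In this section and the next, $l>0$ on all of $X'$. The vector Lagrangian $L$ has components

$$
L_i(x,U)=\frac{f_i(x)+(Ug(x))_i}{l_i(x)},
$$

and the first dual of [3] is

$$
\text{(VFD1)}\qquad
\begin{cases}
\text{V-maximise} & L(y,U)\\
\text{subject to} & \nabla_xL(y,U)\lambda=0\ \text{ for some }\lambda\in\Lambda,\\
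& (y,U)\in X'\times\mathbb R_+^{m\times p}.
\end{cases}
$$

**Remark 4.1.** In the setting of [3], positivity on $X'$ follows from positivity on the nonempty set $X$. Indeed, pre-invexity of $\pm l$ gives $l(y+t\eta(x,y))=t\,l(x)+(1-t)l(y)$. An $l_i$ taking both signs would therefore vanish somewhere in $X'$, and $L$ would be undefined there.

We now identify (VFD1) with the part of (VFD2) on which $G$ vanishes.

**Proposition 4.1.** *Assume* (A) *and $l>0$ on $X'$. The pair $(y,U)$ is feasible for* (VFD1) *with $L(y,U)=\omega$ if and only if $(y,\omega,U)$ is feasible for* (VFD2) *with $G(y,\omega,U)=0$.*

**Proof:** For all $x\in X'$,

$$
G_i(x,\omega,U)=l_i(x)\big[L_i(x,U)-\omega_i\big]. \tag{4.1}
$$

Thus $G(y,\omega,U)=0$ exactly when $L(y,U)=\omega$. In that case the product rule gives $\nabla_xG_i(y,\omega,U)=l_i(y)\nabla_xL_i(y,U)$. Multiplying vectors by positive numbers does not affect whether some convex combination of them is zero. ∎

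Weak and strong duality follow at once.

**Theorem 4.1.** *Assume* (A) *and $l>0$ on $X'$. If $x\in X$ and $(y,U)$ is feasible for* (VFD1), *then $F(x)\not<L(y,U)$.*

**Proof:** By Proposition 4.1, Theorem 3.1 applies to $(y,L(y,U),U)$. ∎

**Theorem 4.2.** *Assume* (A), *$l>0$ on $X'$ and the Slater condition. If $\bar x$ is weakly efficient for* (VFP), *then there is $\bar U\in\mathbb R_+^{m\times p}$ such that $(\bar x,\bar U)$ is weakly efficient for* (VFD1) *and $L(\bar x,\bar U)=F(\bar x)$.*

**Proof:** Take $\bar U$ from Theorem 3.2. By Proposition 4.1, $(\bar x,\bar U)$ is feasible and has value $F(\bar x)$. It is weakly efficient by Theorem 4.1. ∎

## 5. Relations between the two duals

The four duality theorems are now proved. The comparison of the duals in [3, Theorem 5.1] is a by-product.

**Theorem 5.1.** *Assume* (A) *and $l>0$ on $X'$.*

(i) *If $(y,\omega,U)$ is weakly efficient for* (VFD2) *and $G(y,\omega,U)=0$, then $(y,U)$ is weakly efficient for* (VFD1).

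(ii) *If $(y,U)$ is feasible for* (VFD1) *and $\omega=L(y,U)\in F(X)$, then $(y,\omega,U)$ is weakly efficient for* (VFD2).

**Proof:** By Proposition 4.1, (VFD1) is a restriction of (VFD2) with the same objective values, which gives (i). In (ii), the triple is feasible by Proposition 4.1 and weakly efficient by Theorem 3.1. ∎

**Remark 5.1.** The pair $(\bar x,\bar U)$ of Theorem 4.2 is also a weak saddle point of $L$. Lemma 2.1(i), applied to $G(\cdot,\bar\omega,\bar U)$, and (4.1) show that $L(x,\bar U)\not<L(\bar x,\bar U)$ for all $x\in X'$. Moreover, $L(\bar x,U)\leqq F(\bar x)=L(\bar x,\bar U)$ for all $U\in\mathbb R_+^{m\times p}$. The saddle point theorem [3, Theorem 3.1] also covers nondifferentiable pre-invex data. We neither use nor reprove that case, since both duals are defined through gradients.

## 6. Conclusion

Under the stated assumptions, both types of duality reduce to Lemma 2.1 and the identity (4.1). The only existence argument is the minimisation of $q$, and some step of this kind is unavoidable. To see this, take $X'=\mathbb R^n$, $f(x)=Ax$, $l_i=1$, $g=-1$ and $\bar x=0$. Theorem 3.2 then says that if $Ax<0$ has no solution, then $A^T\lambda=0$ for some $\lambda\in\Lambda$. Thus strong duality already contains Gordan's theorem.

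Our results concern weak efficiency in the componentwise order. The two extensions proposed in [3], to efficient solutions and to orders defined by general cones, are not addressed here.
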